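# The Iteration Complexity of Sparse Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Matching Pursuit (SMP) approximates a signal $x\in\mathbb R^n$ from a linear sketch of length $O(k\log(n/k))$ by repeated median voting. Its known iteration bound grows with the dynamic range of the signal. We ask how many iterations it actually needs.

Let $\ell=\min\{\ln(en/k),\ln(ek)\}$, and let $k$ and $n/k$ tend to infinity. We show that on a suitable expander the unmodified algorithm reaches its $\ell_1/\ell_1$ guarantee after $(1+o(1))\ln k/\ln\ell$ iterations, for every signal and every noise vector. No expander of the same order of size gives a smaller leading constant. The output also tolerates arbitrarily large errors in some measurements, at the cost of a proportional number of wrong coordinates.

We then allow the columns to be $\Delta$ times denser, at the same sketch length. The number of rounds drops to
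$$(1+o(1))\Big(\frac{\ln k}{\ln(\Delta\ell)}+\log_2\log_2k\Big).$$
We prove matching lower bounds for two classes of voting decoders: rational voting rules on generically weighted matrices, and averaging rules on nonnegative matrices. When the column sparsity is unrestricted, the optimum in both classes is $\log_2\log_2k$ up to an additive constant.

## I. INTRODUCTION

A linear sketch represents a signal $x\in\mathbb R^n$ by a short vector $Ax\in\mathbb R^m$. The sparse recovery problem asks for an approximation of $x$, computed from the sketch, that is nearly as good as the best approximation with $k$ nonzero entries. We require one matrix to work for all signals. Sparse matrices are attractive here, because changing one coordinate of $x$ affects only a few entries of the sketch.

Berinde, Indyk and Ružić [BIR08] introduced a simple decoder for such matrices, called Sparse Matching Pursuit. In each iteration, every coordinate takes the median of the residual measurements in which it participates, and the largest corrections are kept. The scheme has sketch length $O(k\log(n/k))$ and column sparsity $O(\log(n/k))$. Their analysis halves the error in each iteration, and so gives $O(\log R)$ iterations, where $R$ is the ratio of the norm of the signal to the noise level. This bound becomes worse as the measurements become cleaner. For a sparse real signal with no noise, it is infinite.

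The experiments in [BIR08] use ten iterations. They compare SMP with Count-Min [CM04], which votes only once but performs well only with denser columns. This suggests a question: *how many iterations does SMP need, and how many can be saved by making the columns denser?*

We answer both parts, including the leading constant. For example, suppose that $n=k^c$ for a fixed $c>1$. Then the worst-case number of iterations of SMP on the best expander is
$$(1+o(1))\frac{\log k}{\log\log k},$$
regardless of $R$. With column sparsity $O(d)$, where $d\ge\log n$, a few preliminary rounds of voting followed by SMP take $(1+o(1))(\log k/\log d+\log_2\log_2k)$ rounds in total. No decoder in the two voting classes of Section II does better at the same sketch length. Figure 1 compares the bounds.

| Paper | Signals | Column sparsity | Rounds |
|---|---|---|---|
| [BIR08], SMP | arbitrary, with noise | $\log n$ | $O(\log R)$ |
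| [PS12] | arbitrary, with noise | $\log^{O(1)}n$ | $O(\log k)$ |
| [MT15] | $k$-sparse, distinct subset sums | $\log n$ | $O(\log k)$ |
| This paper, SMP | arbitrary, with noise and outliers | $\log n$ | $(1+o(1))\frac{\log k}{\log\log k}$ |
| This paper | arbitrary, with noise | $d\ge\log n$ | $(1+o(1))\big(\frac{\log k}{\log d}+\log_2\log_2k\big)$ |
| This paper | arbitrary, with noise | $\sqrt k\log n$ | $\log_2\log_2k+O(1)$ |

*Fig. 1. Voting schemes for $n=k^c$. All have sketch length $O(k\log(n/k))$. Constant factors in the column sparsity are omitted.*

### A. Techniques and Related Work

We track two features of the residual: the number of exceptional coordinates, whose values may be arbitrary, and the $\ell_1$ norm of the rest. This invariant comes from Gilbert, Li, Porat and Strauss [GLPS10] and Porat and Strauss [PS12], and our treatment of thresholding follows the pairing argument of [PS12]. Those schemes halve the exceptional set in each stage, using a new matrix each time. We show that SMP maintains the invariant with its single matrix, and that the exceptional set shrinks faster as it becomes smaller.

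The textbook analysis of median thresholding [FR13] gives geometric convergence, as in [BIR08]. Logarithmic round bounds were known for other decoders on exactly sparse signals [Ind08], [MT15]. Our outlier guarantee is an analogue, over the reals and with dense noise, of Spielman's error reduction [Spi96]. We use Hall's theorem on expanders as in [FMS+07]. The preliminary rounds follow a doubly exponential schedule of the kind used by Valiant [Val75].

The lower bounds reduce voting to parallel peeling. The number of peeling rounds has been studied for random hypergraphs [JMT14], but we need a worst-case set of columns in an arbitrary matrix. A single round corresponds to cover-free families and selectors [Für96], [CK05], and we borrow the counting of "own subsets" from that literature. This counting loses a logarithmic factor in each round, which is too much for a bound with an additive constant. We avoid the loss by covering a random set of columns with conditionally independent copies of itself. Spread distributions and resampling arguments of this type appear in work on sunflowers [ALWZ21], [Tao20].

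## II. PRELIMINARIES AND FORMAL STATEMENT OF THE RESULTS

Throughout, $2\le k\le n/2$ and $\Delta\ge1$. Put
$$L=\ln(en/k),\qquad \ell=\min\{L,\ln(ek)\},\qquad \Psi(\Delta)=\frac{\ln k}{\ln(\Delta\ell)}+\log_2\log_2k.$$
A term $o(1)$ tends to zero as $k$ and $n/k$ both tend to infinity, uniformly in $\Delta$.

The operator $H_p$ keeps the $p$ largest entries of a vector in magnitude and sets the others to zero. We write $\mathrm{Err}_p(v)=\|v-H_p[v]\|_1$, which is zero when $p\ge n$.

For a matrix $A$, let $\Gamma(i)$ be the set of rows in which column $i$ is nonzero, and let $\Gamma(S)=\bigcup_{i\in S}\Gamma(i)$. We assume that no column is zero. A binary matrix with $d$ ones per column is an *$(s,d,\epsilon)$-expander* if $|\Gamma(S)|\ge(1-\epsilon)d|S|$ whenever $|S|\le s$. In the upper bounds, $d/8$ and $\epsilon d$ are assumed to be integers.

For $c\in\mathbb R^m$, let $\mathrm{med}(c)_i$ be the median of $(c_r)_{r\in\Gamma(i)}$, taken as the average of the two middle values.

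**Voting decoders.** A decoder receives $b$ and starts from $x^0=0$. In round $t$, each nonzero entry $A_{ri}$ produces a *vote* $(b-Ax^{t-1})_r/A_{ri}$ for coordinate $i$. We consider two classes.

- In a *rational* decoder, each $x_i^t$ is a linear combination, with rational coefficients, of the votes produced in rounds $1,\dots,t$. This includes medians, quantiles, trimmed means, majority rules and hard thresholding.
- In an *averaging* decoder, each increment $x_i^t-x_i^{t-1}$ lies between the smallest and the largest vote for $i$ in round $t$.

In both classes, the choices may depend arbitrarily on the matrix and even on the signal.

### A. Formal statement of the results

For a set $W$ of rows, let $\mathrm{Out}(W)=\{i:|\Gamma(i)\cap W|\ge d/8\}$. The set $W$ represents unreliable measurements and is not known to the algorithm.

**Theorem 1.** *Let $A$ be a $(12k,d,2^{-10})$-expander, and let $x^T$ be the $T$-th iterate of SMP on $b=Ax+\mu$. If $T>\log_4k$, then for all $x$, $\mu$ and $W$,*
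$$\mathrm{Err}_{16|\mathrm{Out}(W)|}(x-x^T)\le65\,\mathrm{Err}_k(x)+64\,\|\mu_{W^c}\|_1/d.\tag{1}$$
*There is such an expander, with $d=O(L)$ and $m=O(kL)$, on which (1) holds for all $T\ge(1+o(1))\ln k/\ln\ell$.*

Taking $W=\emptyset$ gives the guarantee of [BIR08]. The set $\mathrm{Out}(W)$ can also be empty when $W$ is large. If $d\ge50\ln n$ and each row belongs to $W$ independently with probability $1/32$, then by a Chernoff bound it is empty with probability at least $1-1/n$. The errors on $W$ then have no effect on the guarantee, however large they are.

**Corollary 2.** *Let $A$ and $T$ be as in either part of Theorem 1. For every concave nondecreasing $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$, the loss $\Phi(v)=\sum_i\varphi(|v_i|)$ satisfies*
$$\Phi(x-x^T)\le257\,\Phi(x-H_k[x])+256\,\Phi(\mu)/d.$$

Thus a single output is stable under noise measured by $\|\cdot\|_p^p$ for every $0<p\le1$, and also by the number of nonzero entries.

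**Theorem 3.** *For every $\Delta\ge1$ there is a binary matrix with $O(kL)$ rows and column sparsity $O(\Delta L)$, and a decoder that uses at most $(1+o(1))\Psi(\Delta)$ rounds of median voting and thresholding, with the following guarantee. For all $x$ and $\mu$, its output $x^*$ on $Ax+\mu$ satisfies*
$$\|x-x^*\|_1=O\big(\mathrm{Err}_k(x)+\|\mu\|_1/L\big).$$
*If $\Delta\ge\sqrt k$, then $\log_2\log_2k+O(1)$ rounds suffice.*

**Theorem 4.** *Fix $\nu\ge1$. Let $A$ have at most $\min\{\nu kL,n/4\}$ rows and at most $\nu\Delta L$ nonzero entries per column. Suppose that a decoder outputs $x^T=x$ on $b=Ax$ for every $k$-sparse $x$, and that one of the following holds:*

1. *the decoder is rational, and the nonzero entries of $A$ are algebraically independent over $\mathbb Q$;*
2. *the decoder is averaging, and $A$ is nonnegative;*
3. *the decoder is SMP, and $A$ is a $(k,d,1/4)$-expander.*

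*Then*
$$T\ge(1-o(1))\Psi(\Delta)\qquad\text{and}\qquad T\ge\log_2\log_2k-O(1).$$
*In case 3, $T\ge(1-o(1))\ln k/\ln\ell$, even if recovery is required only for $0/1$ signals. The implied constants depend only on $\nu$.*

Case 1 covers almost every choice of weights on any pattern of nonzero entries. The bounds are attained in each of the three cases; see the remark at the end of Section III.

## III. THE ALGORITHM

We use SMP exactly as it is given in [BIR08].

> 1. Let $x^0=0$.
> 2. For $j=1,\dots,T$:
>    - (a) let $y^j=x^{j-1}+H_{2k}[\mathrm{med}(b-Ax^{j-1})]$;
>    - (b) let $x^j=H_k[y^j]$.

*Fig. 2. Sparse Matching Pursuit.*

### A. Main Lemmas

For a set $S$ of columns, define
$$\mathrm{Bad}(S)=\{i:|\Gamma(i)\cap\Gamma(S\setminus\{i\})|\ge d/8\}.$$
These are the coordinates whose estimates may be spoiled by large values on $S$. The following four lemmas are proved in Section IV.

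**Lemma 5 (thresholding).** *Let $q_i\ge0$, and suppose that $|z_i-u_i|\le q_i$ for all $i\notin D$. Then, for $1\le p\le n$,*
$$\mathrm{Err}_{2|D|}(u-H_p[z])\le\mathrm{Err}_p(u)+2\max_{|P|\le2p}\sum_{i\in P}q_i.$$

**Lemma 6 (one round).** *Let $A$ be a $(6p,d,\epsilon)$-expander with $1\le p\le n$ and $\epsilon\le1/8$. For any $u,\mu,S,W$, put $D=\mathrm{Bad}(S)\cup\mathrm{Out}(W)$. Then*
$$\mathrm{Err}_{2|D|}\big(u-H_p[\mathrm{med}(Au+\mu)]\big)\le\mathrm{Err}_p(u)+64\epsilon\|u_{S^c}\|_1+16\|\mu_{W^c}\|_1/d.$$

**Lemma 7.** *In a $(2k,d,\epsilon)$-expander with $\epsilon\le1/32$, we have $|\mathrm{Bad}(S)|\le32\epsilon|S|$ whenever $|S|\le k$. Also, $\min\{|\mathrm{Out}(W)|,2k\}\le16|W|/d$ for every $W$.*

A *random $(d,B)$-matrix* has $d$ groups of $B$ rows. Each column has a single one in each group, placed uniformly and independently.

**Lemma 8.** *Let $1\le p\le n$, $B\ge45p/\epsilon$ and $\epsilon d\ge3\ln(en/p)$. With probability at least $2/3$, a random $(d,B)$-matrix is a $(6p,d,\epsilon)$-expander and satisfies*
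$$|\mathrm{Bad}(S)|<\rho(s)\,s,\qquad\text{where}\quad\rho(s)=\frac{64\ln(en/s)}{d\,\ln\big(B/(2^{17}s)\big)},$$
*for every set $S$ whose size $s\ge1$ satisfies $2^{17}s<B$ and $\rho(s)\le1$.*

### B. Analysis of SMP

*Proof of Theorem 1.* Suppose first that $x$ is $k$-sparse. Put $w=|\mathrm{Out}(W)|$ and $\eta=\|\mu_{W^c}\|_1/d$. If $8w\ge k$, then (1) is trivial, because $x-x^T$ is $2k$-sparse. So assume that $8w<k$.

Let $s_0=k$. Let $S_j$ contain the $s_j$ largest coordinates of $x-x^j$, and put
$$s_j=4|\mathrm{Bad}(S_{j-1})|+4w\le\max\{8|\mathrm{Bad}(S_{j-1})|,\,8w\}.\tag{2}$$
By Lemma 7, $s_j\le\max\{s_{j-1}/4,8w\}$. Hence $s_j\le k$ always, and once $s_j\le8w$ this remains true. It is true for all $j>\log_4k$.

We claim that $E_j=\mathrm{Err}_{s_j}(x-x^j)$ is at most $64\eta$. Clearly $E_0=0$. Apply Lemma 6 with $p=2k$ and $S=S_{j-1}$ to the $2k$-sparse vector $u=x-x^{j-1}$. It gives a set $D'$ of at most $s_j/2$ coordinates outside which $x-y^j$ has $\ell_1$ norm at most $E_{j-1}/16+16\eta$.

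Now apply Lemma 5 to $x$, $y^j$ and $D'$ with $p=k$. Take $q_i=|x_i-y_i^j|$ outside $D'$ and $q_i=0$ on $D'$. We obtain $E_j\le E_{j-1}/8+32\eta$, which proves the claim. Thus (1) holds as soon as $s_T\le8w$.

For a general $x$, apply this to $H_k[x]$ with the noise vector $\mu+A(x-H_k[x])$. The added noise has $\ell_1$ norm at most $d\,\mathrm{Err}_k(x)$, and (1) follows.

We prove the sharper iteration bound with a parameter $\Delta$, for later use. Take a matrix given by Lemma 8 with
$$p=2k,\qquad\epsilon=2^{-10},\qquad B=2^{19}k,\qquad d=2^{12}\lceil\Delta L\rceil.$$
For $s=ke^{-a}$ with $a\ge0$,
$$8\rho(s)\le\frac{L+a}{8\Delta L(1+a)}\le\frac1{4\Delta\min\{L,1+a\}}.$$
As long as $s_j>8w$, the number $a_j=\ln(k/s_j)$ is at most $\ln k$, and (2) gives
$$a_j\ge a_{j-1}+1+\ln\big(\Delta\min\{L,1+a_{j-1}\}\big).$$
Let $\Lambda=\ln(e\Delta\ell)$. At most $\ell/\Lambda^2$ steps start with $1+a<\ell/\Lambda^2$. Every other step increases $a$ by at least $\Lambda-2\ln\Lambda>0$. Therefore (1) holds whenever
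$$T>\ln(ek)\left(\frac1{\Lambda^2}+\frac1{\Lambda-2\ln\Lambda}\right).\tag{3}$$
Taking $\Delta=1$ finishes the proof. ∎

*Proof of Corollary 2.* On any finite set of arguments, $\varphi$ agrees with a nonnegative combination of the functions $t\mapsto\min\{t,\theta\}$, by piecewise linear interpolation. It suffices to treat one such function.

Let $\mu'=\mu+A(x-H_k[x])$ and $W=\{r:|\mu'_r|>\theta\}$. Apply (1) to the signal $H_k[x]$ with noise $\mu'$. The vector $H_k[x]-x^T$ is $2k$-sparse, so by Lemma 7 at most $256|W|/d$ of its nonzero entries are discarded in (1). Each of them contributes at most $\theta$ to the loss. Hence
$$\Phi(H_k[x]-x^T)\le\big(256\,\theta|W|+64\|\mu'_{W^c}\|_1\big)/d\le256\,\Phi(\mu')/d.$$
By subadditivity, $\Phi(\mu')\le\Phi(\mu)+d\,\Phi(x-H_k[x])$. Adding $\Phi(x-H_k[x])$ gives the result. ∎

### C. Using denser columns

*Proof of Theorem 3.* The decoder first shrinks the exceptional set, using a separate block of rows in each round. It then runs SMP with a smaller sparsity parameter.

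**Preliminary rounds.** Put
$$r_t=4\min\{2^{2^{t-1}},\sqrt\Delta\},\qquad\lambda_0=1,\qquad\lambda_t=r_1\cdots r_t.$$
Let $T_1$ be the first index with $\lambda_{T_1}\ge\min\{\Delta^2,k\}$. Then
$$T_1\le\log_2\log_2(2\min\{\Delta,k\})+O(1).$$
Since $r_t\ge4$, $r_1\le8$ and $r_{t+1}\le r_t^2/4$, both $1/\lambda_{t-1}$ and $r_t/\lambda_{t-1}$ are $O(4^{-t})$.

For $1\le t\le T_1$, let
$$p_t=\lfloor k/\lambda_{t-1}\rfloor\ge1,\qquad\epsilon_t=1/(256t^2),\qquad B_t=2^{19}t^2p_t.$$
Let $d_t$ be the least multiple of $256t^2$ that is at least $(768t^2+128r_t)\ln(en/p_t)$. Lemma 8 gives a block $A_t$ with these parameters, and for this block $\rho(p_t)\le1/(2r_t)$. Write $b_t=A_tx+\mu_t$ for its measurements. Round $t$ sets
$$x^t=x^{t-1}+H_{p_t}[\mathrm{med}(b_t-A_tx^{t-1})].$$

Let $E_0=\mathrm{Err}_k(x)$, and suppose that $\mathrm{Err}_{p_t}(x-x^{t-1})\le E_{t-1}$. Apply Lemma 6 with $W=\emptyset$ and with $S$ the $p_t$ largest coordinates of $x-x^{t-1}$. It gives an integer $j<p_t/r_t\le k/\lambda_t$ such that
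$$\mathrm{Err}_j(x-x^t)\le E_t:=\Big(1+\frac1{4t^2}\Big)E_{t-1}+\frac{16\|\mu_t\|_1}{d_t}.\tag{4}$$
This continues the induction. The product of the factors $1+1/(4t^2)$ is less than $2$, and $d_t\ge L$. Hence $E_{T_1}=O(\mathrm{Err}_k(x)+\|\mu\|_1/L)$.

We have $\ln(en/p_t)=O(2^tL)$, so the number of rows is
$$\sum_td_tB_t=O\Big(kL\sum_t\frac{2^tt^2(t^2+r_t)}{\lambda_{t-1}}\Big)=O(kL).$$
The column sparsity is $\sum_td_t=O((T_1^2+\sqrt\Delta)2^{T_1}L)=O(\Delta L)$.

If $\Delta\ge\sqrt k$, then $j=0$ in the last application of (4), and we output $x^{T_1}$.

**Final rounds.** Otherwise, put $k'=\lceil k/\Delta^2\rceil\le2k/\Delta^2$ and $\Delta'=2\Delta/(1+2\ln\Delta)\ge1$. Append the matrix from the proof of Theorem 1, with parameters $k'$ and $\Delta'$. Since $\ln(en/k')\le L(1+2\ln\Delta)$, it has column sparsity $O(\Delta L)$ and $O(k'\Delta L)=O(kL)$ rows.

Run SMP on this block for the signal $x-x^{T_1}$, and add the result to $x^{T_1}$. We have $\mathrm{Err}_{k'}(x-x^{T_1})\le E_{T_1}$, so (1) gives the stated error.

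It remains to count the iterations, using (3). If $\Delta\le k^{1/4}$, the new value of $\ell$ is at least half the old one. The new value of $\Lambda$ is then at least $(1-o(1))\ln(\Delta\ell)$, and SMP takes at most $(1+o(1))\ln k/\ln(\Delta\ell)+1$ iterations. If $\Delta>k^{1/4}$, then $\Lambda=\Omega(\ln k)$ and it takes $O(1)$ iterations. Adding $T_1$ proves the theorem. ∎

**Remark.** Suppose that $x$ is $k$-sparse and $\mu=0$. The analysis then uses only one fact about the votes: if the residual is supported on $S$, the median is exact outside $\mathrm{Bad}(S)$. This remains true when the ones in the matrix are replaced by arbitrary nonzero weights. So the same round bounds are attained in case 1 of Theorem 4. If thresholding is omitted, the next residual is supported on $\mathrm{Bad}(S)$, and the bounds are attained in case 2 as well.

## IV. PROOFS OF LEMMAS 5–8

### A. Proof of Lemma 5

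Let $S$ and $Q$ contain the $p$ largest coordinates of $u$ and $z$, respectively. Choose a bijection $\pi:S\setminus Q\to Q\setminus S$. Discard the coordinates in $Q\cap D$, and those $i\in S\setminus Q$ for which $i\in D$ or $\pi(i)\in D$. At most $2|D|$ coordinates are discarded.

A remaining $i\in Q$ contributes at most $q_i$ to the error. A remaining $i\in S\setminus Q$ contributes
$$|u_i|\le|z_{\pi(i)}|+q_i\le|u_{\pi(i)}|+q_{\pi(i)}+q_i.$$
Each $i\notin S\cup Q$ contributes $|u_i|$. The total is at most $\|u_{S^c}\|_1+2\sum_{i\in S\cup Q}q_i$. ∎

### B. Proof of Lemma 6

Let $v=u_{S^c}$ and $\tilde\mu=\mu_{W^c}$, both extended by zeros. For $r\in\Gamma(i)$, put
$$\xi_{i,r}=\tilde\mu_r+\sum_{j\ne i:\ r\in\Gamma(j)}v_j.$$
Let $q_i$ be the $(d/4)$-th largest of the numbers $|\xi_{i,r}|$.

Unless $r\in W\cup\Gamma(S\setminus\{i\})$, the vote of row $r$ for $i$ equals $u_i+\xi_{i,r}$. For $i\notin D$, therefore, fewer than $d/8+d/8+d/4=d/2$ votes lie outside $[u_i-q_i,u_i+q_i]$, and the median lies inside. By Lemma 5, it suffices to prove that
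$$\sum_{i\in P}q_i\le32\epsilon\|v\|_1+8\|\tilde\mu\|_1/d\qquad\text{whenever }|P|\le2p.\tag{5}$$

Let $P'$ be the union of $P$ and the $2p$ largest coordinates of $v$. By expansion and Hall's theorem, there are disjoint sets $\Gamma'(i)\subseteq\Gamma(i)$, for $i\in P'$, each of size $(1-\epsilon)d$. At least $d/4-\epsilon d\ge d/8$ rows of $\Gamma'(i)$ have $|\xi_{i,r}|\ge q_i$. Hence
$$\frac d8\sum_{i\in P'}q_i\le\|\tilde\mu\|_1+\sum_jc_j|v_j|,$$
where $c_j$ counts the rows of $\Gamma(j)$ that lie in some $\Gamma'(i)$ with $i\ne j$. For $j\in P'$ we have $c_j\le\epsilon d$.

Sort the other coordinates by decreasing $|v_j|$ and split them into consecutive blocks of size $2p$, the last possibly smaller. For each block $Q$, the expansion of $P'\cup Q$ gives $\sum_{j\in Q}c_j\le6p\epsilon d$.

The largest magnitude in a block is at most the average magnitude in the preceding block. For the first block, compare with the $2p$ largest entries of $v$. The block maxima therefore sum to at most $\|v\|_1/(2p)$. It follows that $\sum_jc_j|v_j|\le4\epsilon d\|v\|_1$, which proves (5). ∎

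### C. Proof of Lemma 7

We may assume that $S\ne\emptyset$. By expansion, at most $2\epsilon d|S|$ ones in the columns of $S$ lie in rows that meet two or more of these columns. Thus $|\mathrm{Bad}(S)\cap S|\le16\epsilon|S|$.

If $Y\subseteq\mathrm{Bad}(S)\setminus S$ and $|Y|\le|S|$, then
$$(1-\epsilon)d(|S|+|Y|)\le|\Gamma(S\cup Y)|\le d|S|+\tfrac78d|Y|.$$
So $|Y|\le16\epsilon|S|<|S|$, and the same bound must hold for all of $\mathrm{Bad}(S)\setminus S$.

Finally, if $Y\subseteq\mathrm{Out}(W)$ and $|Y|\le2k$, then $(1-\epsilon)d|Y|\le|W|+\frac78d|Y|$. This gives $|Y|\le16|W|/d$. ∎

### D. Proof of Lemma 8

Expose columns one at a time, and call an entry a *collision* if its row is already occupied.

Let $s'=\min\{6p,n\}$. A fixed set of $j\le s'$ columns fails to expand with probability at most
$$\binom{dj}{\epsilon dj}(j/B)^{\epsilon dj}\le\big(j/(es')\big)^{\epsilon dj}\le(en/j)^{-3j}.$$
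The last step uses $\ln(en/j)\le\ln(en/s')\ln(es'/j)$. A union bound gives failure probability at most $\sum_{j\ge1}e^{-2j}<1/6$.

For the second property, fix $S$ of size $s$ and $Y$ of size $y=\lceil\rho(s)s\rceil\le s$. Expose $S\setminus Y$ first and then $Y$. If $Y\subseteq\mathrm{Bad}(S)$, at least $yd/8$ entries of $Y$ share their row with another column of $S\cup Y$. In each row, at least half of these entries are collisions. The probability of this is at most
$$2^{yd}(2s/B)^{yd/16}=(2^{17}s/B)^{yd/16}\le(en/s)^{-4s}.$$
There are at most $(en/s)^{2s}$ pairs $(S,Y)$. Summing over $s$ again gives less than $1/6$. ∎

## V. LOWER BOUNDS

For a set $S$ of columns, define the *peeling process* by
$$S^{(0)}=S,\qquad S^{(t)}=\{i\in S^{(t-1)}:\Gamma(i)\subseteq\Gamma(S^{(t-1)}\setminus\{i\})\}.$$
The set $S^{(t)}$ is monotone in $S$. Since the sets decrease with $t$, any $i\in S$ with $\Gamma(i)\subseteq\Gamma(S^{(t-1)}\setminus\{i\})$ belongs to $S^{(t)}$.

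Theorem 4 follows from the next two lemmas. In case 3, expansion gives $d\le4m/(3k)\le4\nu L/3$, so we may take $\Delta=4/3$.

**Lemma 9.** *If $|S|\le k/4$ and $S^{(T)}\ne\emptyset$, then in each case of Theorem 4 there is a $k$-sparse $x$ with $x^T\ne x$. In cases 2 and 3, $x$ is a $0/1$ vector.*

**Lemma 10.** *Let $A$ satisfy the bounds on rows and column sparsity in Theorem 4, and let $k\ge4$. There is a set $S$ with $|S|\le k/4$ and $S^{(T)}\ne\emptyset$ for some*
$$T\ge\max\{\log_2\log_2k-O(1),\ (1-o(1))\Psi(\Delta)\}.$$

### A. Proof of Lemma 9

**Case 1.** Fix $i\in S^{(T)}$. Choose $x$ supported on $S$ so that its nonzero entries and those of $A$ are jointly algebraically independent. Suppose that $x_i^T=x_i$, and freeze the rational coefficients used in this run. Then $x_i^T-x_i$ is a Laurent polynomial over $\mathbb Q$ in these entries. It vanishes at an algebraically independent point, so it vanishes identically. We now find a point where it does not vanish.

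For $j\in S$, let $t(j)$ be the largest $t\le T$ with $j\in S^{(t)}$. Set $x_j=N^{t(j)}$, where $N$ is large, and initially set all nonzero entries of $A$ to $1$.

Consider a row $r$ that meets $S$, and in which the largest value of $t(j)$ is some $t\ge1$. The row meets a second column $j'\in S$ with $t(j')\ge t-1$. Change $A_{rj'}$ so that $(Ax)_r=0$. The new entry has magnitude between $1$ and $kN$.

In every other row, $|(Ax)_r|\le k$. By induction, the votes and the estimates in round $t$ are $O(N^{t-1})$ as $N\to\infty$. But $x_i=N^T$, a contradiction.

**Case 2.** Take $x=\mathbf 1_S$ and $u^t=x-x^t$. The number $-u_i^t$ is a convex combination of the numbers
$$\sum_{j\ne i}A_{rj}u_j^{t-1}/A_{ri},\qquad r\in\Gamma(i).$$
By induction, $(-1)^tu^t$ is nonnegative everywhere and strictly positive on $S^{(t)}$.

**Case 3.** As long as some column outside $S$ has at least $d/2$ rows in $\Gamma(S)$, add it to $S$. Let $s$ be the original size of $S$. After $j$ additions with $s+j\le k$, expansion gives $\frac34(s+j)\le s+j/2$, that is, $j\le s$. So the process stops with $|S|\le k/2$, and we still have $S^{(T)}\ne\emptyset$.

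Take $x=\mathbf 1_S$. By induction, all medians outside $S$ are zero and all iterates are supported on $S$. Both thresholding steps therefore do nothing. On this signal SMP is an averaging decoder, and case 2 applies. ∎

### B. Proof of Lemma 10

Implied constants below may depend on $\nu$. Put $h=\max\{1,\lfloor L/(16\ln(e\nu k))\rfloor\}$, so that $1\le L/h=O(\ell)$.

There are at most $n/4$ nonempty sets of at most $h$ rows. For $h=1$ this is our assumption on $m$. For $h>1$ we have $L\ge32$, and their number is at most $(e\nu kL/h)^h\le e^{L/2}\le n/4$.

**Pools and costs.** We construct pools of columns $\{1,\dots,n\}=P_0\supseteq P_1\supseteq\cdots$. At level $\tau\ge1$ we choose a set $X_\tau\subseteq P_{\tau-1}$ and a number $w_\tau\ge L$, and put
$$F_\tau(i)=\Gamma(i)\setminus\Gamma(X_\tau\setminus\{i\}).$$
The pool $P_\tau$ consists of those $i\in P_{\tau-1}$ such that:

- (a) $|F_\tau(i)|\le w_\tau$;
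- (b) every nonempty subset of $\Gamma(i)$ of size at most $h$ lies in $\Gamma(j)$ for some $j\in P_{\tau-1}\setminus\{i\}$.

A given set of rows causes at most one deletion under (b) in the whole construction. So (b) deletes at most $n/4$ columns in total.

We also maintain sets $\emptyset=R_0\subseteq R_1\subseteq\cdots$, and define the *cost* of $Y\subseteq P_\tau$ as
$$\kappa_\tau(Y)=\min\{|S|:Y\subseteq(S\cup R_\tau)^{(\tau)}\}.$$
The set $R_\tau$ is obtained from $R_{\tau-1}$ by adding a minimizer for $\kappa_{\tau-1}(X_\tau)$. Thus $X_\tau\subseteq R_\tau^{(\tau-1)}$.

Costs are subadditive under unions, and $\kappa_0(Y)=|Y|$. If $V\subseteq P_{\tau-1}$ satisfies $F_\tau(y)\subseteq\Gamma(V\setminus\{y\})$ for all $y\in Y$, then
$$\kappa_\tau(Y)\le|Y|+\kappa_{\tau-1}(V).\tag{6}$$
By (a) and (b), the set $F_\tau(i)$ is covered by $\lceil w_\tau/h\rceil$ other columns of $P_{\tau-1}$. Writing $Q_\tau=\prod_{j\le\tau}(w_j/L)$, we obtain by induction
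$$\kappa_\tau(\{i\})\le Q_\tau(3L/h)^\tau\qquad\text{for }i\in P_\tau.\tag{7}$$

**Covering random sets.** For random sets, the factor $L/h$ in (7) can be reduced. Let $0<\sigma\le k$. Call a random set $Y$ *$\sigma$-spread* if $\mathbb E|Y|\le\sigma$ and $\Pr[U\subseteq Y]\le(k/n)^{|U|}$ for every fixed $U$. Put
$$C=600,\qquad g(\sigma)=\ln(C\nu k/\sigma),\qquad C_\tau=\prod_{j=1}^\tau\big(4C\,2^j(j-1)!\big).$$

**Claim 11.** *Every $\sigma$-spread $Y\subseteq P_\tau$ satisfies $\mathbb E\,\kappa_\tau(Y)\le C_\tau Q_\tau\,\sigma\,g(\sigma)^\tau$.*

*Proof.* The case $\tau=0$ is clear. Let $\tau\ge1$, and let $f(\sigma)=C_{\tau-1}Q_{\tau-1}\sigma g(\sigma)^{\tau-1}$ be the bound at the previous level.

A *job of size $(\sigma,w)$* consists of a $\sigma$-spread $Y\subseteq P_\tau$ and fixed sets $D_y\subseteq\Gamma(y)$, for $y\in P_\tau$, each of size at most $w$. Its cost is the expectation of the least $\kappa_{\tau-1}(V)$ over all $V\subseteq P_{\tau-1}$ with $D_y\subseteq\Gamma(V\setminus\{y\})$ for every $y\in Y$. Let $\gamma(\sigma,w)$ be the supremum of these costs. Splitting the sets $D_y$ gives, for integers $t\ge1$,
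$$\gamma(\sigma,w)\le\lceil w/t\rceil\,\gamma(\sigma,t).\tag{8}$$
Let $t=t(\sigma)=\max\{1,\lfloor L/(Cg(\sigma))\rfloor\}$. We bound $\gamma(\sigma,t)$ in two cases.

If $L<Cg(\sigma)$, then $t=1$. By (b), one other column covers each $D_y$. Then (7) gives
$$\gamma(\sigma,1)\le\sigma Q_{\tau-1}(3L)^{\tau-1}\le f(\sigma).\tag{9}$$

If $L\ge Cg(\sigma)$, we show that
$$\gamma(\sigma,t)\le f(\sigma)+\gamma(\sigma/8,t).\tag{10}$$
Let $Z=\bigcup_{y\in Y}D_y$, and let $Y'$ be a conditionally independent copy of $Y$ given $Z$. The set $Y'$ is $\sigma$-spread, so its expected cost at level $\tau-1$ is at most $f(\sigma)$. Since $Z\subseteq\Gamma(Y')$, it supplies the required cover for every $y\in Y\setminus Y'$. Only $Y\cap Y'$ remains, so (10) follows once we show that $\mathbb E|Y\cap Y'|\le\sigma/8$.

First, $Z$ has small entropy. Compare its distribution with the distribution on sets of rows that is proportional to $e^{-g(\sigma)|Z|}$. Gibbs' inequality gives
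$$\mathrm{Ent}(Z)\le g(\sigma)\,\mathbb E|Z|+me^{-g(\sigma)}\le2\sigma L/C.$$

Let $J(Z)$ be the set of columns $y$ with $\Pr[y\in Y\mid Z]\ge1/16$. Then $\mathbb E|J(Z)|\le16\sigma$, and
$$\mathbb E|Y\cap Y'|=\mathbb E\sum_y\Pr[y\in Y\mid Z]^2\le\sigma/16+\mathbb E|Y\cap J(Z)|.$$
Put $\theta=\ln(n/k)\ge L/2$. For any fixed set $J$,
$$\mathbb E\,e^{\theta|Y\cap J|}=\sum_{U\subseteq J}(e^\theta-1)^{|U|}\Pr[U\subseteq Y]\le2^{|J|}.$$
Conditioning on $Z=z$ multiplies this expectation by at most $1/\Pr[Z=z]$. Take $J=J(z)$, apply Jensen's inequality, and average over $z$. Since $L\ge C$, we get
$$\theta\,\mathbb E|Y\cap J(Z)|\le\mathbb E|J(Z)|+\mathrm{Ent}(Z)\le18\sigma L/C.$$
Hence $\mathbb E|Y\cap J(Z)|\le36\sigma/C<\sigma/16$. This proves (10).

Now apply (8) and (10) repeatedly, until (9) applies. We have $g(\sigma/8^i)\le(1+i)g(\sigma)$, and so $t(\sigma)\le4t(\sigma/8)$. Also $t(\sigma)\ge L/(2Cg(\sigma))$ and $w_\tau\ge L$. Therefore
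$$\gamma(\sigma,w_\tau)\le\Big\lceil\frac{w_\tau}{t(\sigma)}\Big\rceil\sum_{i\ge0}4^if(\sigma/8^i)\le\frac{3Cw_\tau g(\sigma)}L\,f(\sigma)\sum_{i\ge0}\frac{(1+i)^{\tau-1}}{2^i}.$$
The last sum is at most $(\tau-1)!\sum_i\binom{i+\tau-1}{\tau-1}2^{-i}=2^\tau(\tau-1)!$. By (6), $\mathbb E\,\kappa_\tau(Y)\le\sigma+\gamma(\sigma,w_\tau)$, and the claim follows. ∎

**Choosing the levels.** For a large constant $\alpha=\alpha(\nu)$, put
$$\beta_\tau=e^{\alpha\tau^3}\beta_1\cdots\beta_{\tau-1},\qquad w_\tau=12\cdot2^\tau\nu\beta_\tau L.$$
Since $\sum_{j\ge1}j^32^{-j}=26$, we have $\beta_1\cdots\beta_\tau\le\exp(26\alpha2^\tau)$. For $\alpha$ large enough,
$$\beta_\tau\ge2^{\tau+5}\,C_{\tau-1}Q_{\tau-1}\,\big(\ln(C\nu\beta_\tau)\big)^{\tau-1}\qquad\text{for all }\tau\ge1.\tag{11}$$
Indeed, divide both sides by $\beta_1\cdots\beta_{\tau-1}$. The logarithm of the left side becomes $\alpha\tau^3$, and that of the right side becomes $O(\tau^3+\tau\ln\alpha)$.

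To choose $X_\tau$, include each column of $P_{\tau-1}$ independently with probability $p=k/(\beta_\tau n)$. This set is $(k/\beta_\tau)$-spread. By Claim 11 and (11), $\mathbb E\,\kappa_{\tau-1}(X_\tau)\le k/2^{\tau+5}$. If row $r$ meets $N_r$ columns of $P_{\tau-1}$, then
$$\mathbb E\sum_{i\in P_{\tau-1}}|F_\tau(i)|=\sum_rN_r(1-p)^{N_r-1}\le m/p\le\nu\beta_\tau Ln.$$

By Markov's inequality, we can fix an outcome in which both quantities are at most three times these bounds. Condition (a) then deletes at most $n/2^{\tau+2}$ columns at level $\tau$. Summing over the levels,
$$|P_\tau|\ge n/2\qquad\text{and}\qquad|R_\tau|\le k/8\qquad\text{for all }\tau.$$
It remains to find $i\in P_T$ with $\kappa_T(\{i\})\le k/8$. A minimizer for this cost, together with $R_T$, is the set that we need.

**The first bound.** We may assume that $k$ exceeds a large constant. Let $T$ be the largest integer with $\exp(52\alpha2^T)\le k$, so that $T=\log_2\log_2k-O(1)$ and $\beta_{T+1}\le k$. A uniformly random singleton in $P_T$ is $(k/\beta_{T+1})$-spread, because $1/|P_T|\le2/n\le k/n$. By Claim 11 and (11), its expected cost is less than $k/8$.

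**The second bound.** Make the choices above only up to level
$$T_1=\lfloor\log_2\log_2k-\log_2\log_2\log_2k\rfloor.$$
Then $Q_{T_1}\le\beta_{T_1+1}=k^{o(1)}$. Also $(3L/h)^{T_1}=k^{o(1)}$, because $L/h=O(\ln k)$.

At all later levels take $X_\tau=\emptyset$ and $w_\tau=\nu\Delta L$. These levels delete nothing under (a) and add nothing to $R_\tau$. By (7), every $i\in P_{T_1+T_2}$ has cost at most $k^{o(1)}\,(O(\Delta\ell))^{T_2}$. This is at most $k/8$ for
$$T_2=\lfloor(1-o(1))\ln k/\ln(\Delta\ell)\rfloor,$$
and then $T_1+T_2=(1-o(1))\Psi(\Delta)$. Taking the better of the two sets proves Lemma 10, and hence Theorem 4. ∎

### C. Discussion

An iteration of SMP takes $O(nd)$ arithmetic operations. By Theorem 1, the factor $\log R$ in its running time can therefore be replaced by $\log k/\log\ell$. The results concern the number of parallel rounds, and they do not improve on the $O(n\log(n/k))$ sequential time of [IR08]. The constants in the matrix constructions have not been optimized, and we make no empirical claims.

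The lower bounds apply only to the three cases of Theorem 4, and are not bounds for general parallel algorithms. In particular, we leave open whether a specially designed binary matrix allows a rational decoder with thresholding to save rounds through exact cancellations.

## REFERENCES

[ALWZ21] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 2021.

[BIR08] R. Berinde, P. Indyk, and M. Ružić. Practical near-optimal sparse recovery in the $\ell_1$ norm. *Allerton*, 2008.

[CK05] B. S. Chlebus and D. R. Kowalski. Almost optimal explicit selectors. *FCT*, 2005.

[CM04] G. Cormode and S. Muthukrishnan. An improved data stream summary: the Count-Min sketch and its applications. *LATIN*, 2004.

[FMS+07] J. Feldman, T. Malkin, R. A. Servedio, C. Stein, and M. J. Wainwright. LP decoding corrects a constant fraction of errors. *IEEE Trans. Inf. Theory*, 2007.

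[FR13] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*, Chapter 13. Birkhäuser, 2013.

[Für96] Z. Füredi. On $r$-cover-free families. *J. Combin. Theory Ser. A*, 1996.

[GLPS10] A. C. Gilbert, Y. Li, E. Porat, and M. J. Strauss. Approximate sparse recovery: optimizing time and measurements. *STOC*, 2010.

[Ind08] P. Indyk. Explicit constructions for compressed sensing of sparse signals. *SODA*, 2008.

[IR08] P. Indyk and M. Ružić. Near-optimal sparse recovery in the $\ell_1$ norm. *FOCS*, 2008.

[JMT14] J. Jiang, M. Mitzenmacher, and J. Thaler. Parallel peeling algorithms. *SPAA*, 2014. arXiv:1302.7014.

[MT15] R. Mendoza-Smith and J. Tanner. Expander $\ell_0$-decoding. arXiv:1508.01256, 2015.

[PS12] E. Porat and M. J. Strauss. Sublinear time, measurement-optimal, sparse recovery for all. *SODA*, 2012. arXiv:1012.1886.

[Spi96] D. A. Spielman. Linear-time encodable and decodable error-correcting codes. *IEEE Trans. Inf. Theory*, 1996.

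[Tao20] T. Tao. The sunflower lemma via Shannon entropy. Blog post, 2020.

[Val75] L. G. Valiant. Parallelism in comparison problems. *SIAM J. Comput.*, 1975.
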